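# Settling time of the scaled gradient projection neural network for ℓ₁−ℓ₂ minimization: A square-root bottleneck under restricted isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case settling time of the neural network of Liu and Hu for ℓ₁−ℓ₂ minimization. We assume a zero initial state, a $k\times n$ matrix with unit columns and restricted isometry constant $\delta_{2s}\le1/36$, and noiseless measurements of an $s$-sparse signal of norm at most $12\tau\sqrt s$, where $\tau$ is the regularization parameter. For every such matrix and $\varepsilon\le1/20$, the time needed with their scaling to settle within objective error $\varepsilon\tau^2$ has exact order $\theta\sqrt s+\ln(s/\varepsilon)$, where $\theta$ is a restricted orthogonality constant. If $n\ge2k$, every constant diagonal scaling with entries at most $\gamma$, $\gamma\ge1$, needs time at least $s/(70\gamma\sqrt k)-1$. A soft-thresholding network needs only $O(\ln(s/\varepsilon))$. Two examples, one explicit and one random, show that polynomial delays also occur for $\pm1$ signals with $\tau=0.1\|A^Tb\|_\infty$.

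*Keywords:* Neural network; Scaled gradient projection; Settling time; Lower bound; Compressed sensing

## 1. Introduction

In compressed sensing, a signal $x^0\in R^n$ with at most $s$ nonzero entries is estimated from $b=Ax^0\in R^k$, often by solving

$$\min_{x\in R^n} f(x)=\tfrac12\|Ax-b\|_2^2+\tau\|x\|_1,\qquad \tau>0. \tag{1}$$

Let $A$ have unit columns $a_1,\dots,a_n$, let $2s\le n$, and put $E=A^TA-I$. We use the restricted isometry and restricted orthogonality constants [1]

$$\delta=\delta_{2s}=\max_{|J|\le2s}\|E_{JJ}\|_2,\qquad \theta=\max_i\max_{|J|\le s}\|E_{iJ}\|_2\le\delta . \tag{2}$$

Random matrices make $\delta$ small with $k$ of order $s\ln(n/s)$. Guarantees based only on pairwise correlations of columns require $k$ of order $s^2$, a limitation known as the square-root bottleneck [2].

Liu and Hu [3] proposed a neural network for solving (1) in real time. Following Figueiredo, Nowak and Wright [4], they write $x=u-v$ with $u,v\ge0$, and apply a diagonally scaled gradient projection flow. They prove stability and convergence for every positive diagonal scaling. Efficiency is supported by a simulation with a $\pm1$ signal and

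$$\tau=0.1\|A^Tb\|_\infty . \tag{3}$$

Several upper bounds are known for related systems. Convergence of gradient projection flows is studied in [5], and contractivity of networks with symmetric weights in [6]. For soft-thresholding networks, exponential rates under restricted isometry were obtained by Balavoine, Rozell and Romberg [7]; see also [8,9], and [10] for discrete time. Other differential equations solve (1) in fixed time [11]. We know of no earlier lower bound for the network of [3] that grows with the sparsity under restricted isometry.

It was observed in [4] that a common part of $u$ and $v$ leaves the quadratic term unchanged and vanishes at the optimum. We show that the transient creates a large common part, which the network can remove only at a bounded speed. Suppose that $\delta\le1/36$, $n\ge2k$ and the scaling is bounded. Then settling within error $\tau^2/20$ in time $T\ge1$, for all $s$-sparse signals of norm at most $12\tau\sqrt s$, requires $k=\Omega(s^2/T^2)$. Thus the square-root bottleneck returns as a constraint on time, and no matrix in this class avoids it.

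Section 2 describes the model and proves matching upper and lower bounds. Section 3 gives two examples that obey the rule (3). Section 4 contains the conclusions.

## 2. The neural network model and settling time analysis

Let $z=(u,v)$, $x=u-v$ and $w_i=\min\{u_i,v_i\}$. On the nonnegative orthant $\Omega$, consider the convex quadratic function

$$F(z)=\tfrac12\|Ax-b\|_2^2+\tau\sum_i(u_i+v_i)=f(x)+2\tau\sum_iw_i , \tag{4}$$

with Hessian $B$. The network of [3], started from rest, is

$$\dot z=-z+P_\Omega(z-D\nabla F(z)),\qquad z(0)=0, \tag{5}$$

where $D=\mathrm{diag}(d_1^+,\dots,d_n^+,d_1^-,\dots,d_n^-)$ is constant and positive. It has a unique global solution, which stays in $\Omega$ [3, Theorem 3]. With $g=A^T(Ax-b)$, it reads

$$\dot u_i=-\min\{u_i,d_i^+(\tau+g_i)\},\qquad \dot v_i=-\min\{v_i,d_i^-(\tau-g_i)\}. \tag{6}$$

Hence $F(z(t))$ is nonincreasing, and $f(x(t))\le f(0)$. Equation (6) also gives the inequality behind our lower bounds:

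$$\frac{d}{dt}\Big(\frac{u_i}{d_i^+}+\frac{v_i}{d_i^-}\Big)\ge-2\tau . \tag{7}$$

For unit columns, the scaling chosen in [3] is $D=I$. In that case

$$\dot u=-u+(v+y-\tau)_+,\qquad \dot v=-v+(u-y-\tau)_+,\qquad y=x-g=x^0+E(x^0-x). \tag{8}$$

Scalar operations on vectors are taken entrywise.

**Throughout this section, $A$ has unit columns and $\delta\le1/36$.** We put $\Lambda=\theta\sqrt s$. The letters $C,c$ denote positive absolute constants that may change from line to line. The vectors $\mathbf 1_i$ and $\mathbf 1_J$ are indicators of an index and of a set.

Call $(x^0,\tau)$ *admissible* if $x^0$ is $s$-sparse and $\|x^0\|_2\le12\tau\sqrt s$. The rule (3) makes every nonzero $s$-sparse signal admissible, because $\|A^Tb\|_\infty\ge(1-\delta)\|x^0\|_2/\sqrt s$.

The *settling time* $T_\varepsilon(A,D)$ is the least $T$ such that $f(x(t))-f^*\le\varepsilon\tau^2$ for all $t\ge T$ and all admissible pairs, where $f^*=\min f$. Dividing $x^0,z,\tau$ by $\tau$ preserves (5), so the proofs in this section take $\tau=1$.

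We first collect estimates of a standard kind; compare [2,10]. Define

$$N(x)=\|x\|_2+\|x\|_1/\sqrt s .$$

Sorting the entries of $x$ by magnitude splits it into $s$-sparse blocks whose Euclidean norms sum to at most $N(x)$. Therefore

$$\|Ex\|_\infty\le\theta N(x),\qquad \|(Ex)_J\|_2\le\delta N(x)\ \ (|J|\le s),\qquad |x^TEx|\le\delta N(x)^2. \tag{9}$$

**Lemma 1.** *Let $x^0$ be $s$-sparse and $\tau=1$. Then (1) has a unique solution $x^*$, and $N(x^*-x^0)\le4\sqrt s$. For any $x$, with $e=x-x^*$ and $\Delta=f(x)-f^*$,*

$$\|Ae\|_2\le\sqrt{2\Delta},\qquad N(e)\le6\sqrt{2\Delta}+4\Delta/\sqrt s. \tag{10}$$

**Proof.** Let $x^*$ be a solution, $h=x^*-x^0$, $g^*=A^TAh$ and $S=\operatorname{supp}x^0$. Optimality means $|g_i^*|\le1$ and $g_i^*x_i^*=-|x_i^*|$. Thus

$$\|Ah\|_2^2=h^Tg^*\le\|h_S\|_1-\|h_{S^c}\|_1 .$$

This gives $N(h)\le3\|h\|_2$. By (9), it also gives $\frac34\|h\|_2^2\le\|Ah\|_2^2\le\sqrt s\|h\|_2$. Hence $N(h)\le4\sqrt s$.

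For $i\notin S$ we have $|(Eh)_i|=|g_i^*-h_i|\ge|g_i^*|$. Since $\delta N(h)\le\sqrt s/9$, the set $J=S\cup\{i:|g_i^*|>1/2\}$ has at most $2s$ elements. Now

$$\Delta=\tfrac12\|Ae\|_2^2+\sum_i(|x_i|+g_i^*x_i)\ge\tfrac12\|Ae\|_2^2+\tfrac12\|e_{J^c}\|_1 .$$

Therefore $N(e)\le3\|e\|_2+2\Delta/\sqrt s$, while $\|e\|_2\le\|Ae\|_2+N(e)/6$ by (9). This proves (10), which implies uniqueness. □

We record two consequences. For an admissible pair, $f(0)\le74s$, so

$$f(x)\le f(0)\ \Longrightarrow\ N(e)\le C\sqrt\Delta . \tag{11}$$

Also $\|g-g^*\|_\infty\le\|Ae\|_2$ and $e=g-g^*-Ee$, so

$$\Delta\le1/20\ \Longrightarrow\ \|g-g^*\|_\infty<0.4,\quad\|e\|_\infty<0.4 . \tag{12}$$

The first theorem gives a polynomial rate at all times and an exponential rate after a delay of order $\Lambda$.

**Theorem 1.** *Let $D=I$. For every admissible pair and all $t\ge0$,*

$$c\|x(t)-x^*\|_2^2\le f(x(t))-f^*\le C\tau^2s\,\min\{(1+t)^{-2},\,e^{C\Lambda-ct}\}.$$

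**Proof.** The left inequality follows from (11). Put

$$r=\min\{z,\nabla F\}=-\dot z,\qquad \nu=\nabla F-r=(\nabla F-z)_+ .$$

Since $r_j=z_j$ whenever $\nu_j>0$, the dissipation is $Q:=-\dot F=\|r\|_2^2+\nu^Tz$. By convexity, every $\bar z\in\Omega$ satisfies

$$F(z)-F(\bar z)\le r^T(z-\bar z)+Q. \tag{13}$$

Let $z^*=(x^*_+,(-x^*)_+)$ and take $\bar z=z^*+(w,w)$. Then $F(z)-F(\bar z)=\Delta$ and $\|z-\bar z\|_2\le\|e\|_2$. By (11), $\Delta\le C\sqrt{Q\Delta}+Q$, and so

$$\Delta\le CQ. \tag{14}$$

First, we prove the polynomial bound. The Lyapunov function of [3] is $V=F-f^*+\frac12\|z-z^*\|_2^2$. By (13), $\dot V\le-(F-f^*)$. Since $V(0)\le Cs$, we obtain $F(z(t))-f^*\le Cs/t$.

The regularized gap function of Fukushima [12] is

$$\Psi=\tfrac12\|\nabla F\|_2^2-\tfrac12\|\nu\|_2^2=\tfrac12\|r\|_2^2+\nu^Tz.$$

It satisfies $Q/2\le\Psi\le Q$. Differentiating the first expression gives $\dot\Psi=-r^TBr-\nu^Tz\le0$. Hence

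$$\frac t4Q(t)\le\int_{t/2}^tQ\le\frac{Cs}{t} .$$

Together with (14) and $\Delta\le74s$, this yields $\Delta\le Cs(1+t)^{-2}$.

Next, we bound the common parts $w_i$. By (9), (11) and the polynomial bound, a number $P=1+C\Lambda$ satisfies

$$\|Ee(t)\|_\infty\le P/(1+t)\le\eta(t):=\max\{1,P-t/7\}.$$

Fix $i$, and put $U=u_i-u_i^*$ and $W=v_i-v_i^*$. Since $g_i=g_i^*+U-W+(Ee)_i$ and $|g_i^*|\le1$, equation (6) gives

$$\dot U\le\max\{-U,\,W-U+\eta\},\qquad \dot W\le\max\{-W,\,U-W+\eta\},$$

$$\dot U+\dot W\le\max\{-U-W,\,\eta-U,\,\eta-W,\,-2\}.$$

We claim that $U<4\eta$, $W<4\eta$ and $U+W<6\eta$ at all times. This holds at $t=0$. Consider a first time of equality.

If $U=4\eta$, then $W\le2\eta$ and $\dot U\le-1$. The case $W=4\eta$ is symmetric. If $U+W=6\eta$, then $U,W\ge2\eta$ and $\dot U+\dot W\le-1$. The three bounds decrease at speed at most $6/7$, so none can be reached from below. This proves the claim.

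Finally, one of $u_i^*,v_i^*$ is zero, so $w_i\le4$ for $t\ge7P$. All terms of $Q=\sum_j\partial_jF\,\min\{z_j,\partial_jF\}$ are nonnegative. One of the derivatives $1\pm g_i$ is at least $1$, and its term is at least $\min\{w_i,1\}\ge w_i/4$. By (4) and (14), $F-f^*\le CQ$ for $t\ge7P$. Integration gives the exponential bound. □

We now show that the delay occurs for every matrix satisfying our assumptions, whatever bounded scaling is used.

**Theorem 2.** *Let $\gamma\ge1$ and $0<\varepsilon\le1/20$. If all entries of $D$ are at most $\gamma$, then*

$$T_\varepsilon(A,D)\ge\frac{\Lambda}{49\gamma}-1 .$$

**Proof.** Write $T=T_\varepsilon(A,D)$. First consider $x^0=\pm R\mathbf 1_j$, where $1<R\le12\sqrt s$ and $\theta R\le1$. Substitution in (6) shows that only one neuron moves and that

$$x(t)=\pm(R-1)(1-e^{-d_j^\pm t})\mathbf 1_j .$$

Indeed, $|g_l|\le\theta R\le1$ for $l\ne j$. The objective error is $\frac12(R-1)^2e^{-2d_j^\pm t}$, so

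$$T\ge\frac1{2d_j^\pm}\ln\frac{(R-1)^2}{2\varepsilon}. \tag{15}$$

Taking $R=2$ gives $Td_j^\pm\ge1$ for every entry of $D$.

Suppose that $T<\Lambda/(49\gamma)-1$. Then $\sqrt s\ge36\Lambda\ge36\cdot49$.

*Choice of the signal.* Let row $i$ attain $\theta$ in (2). Keep its $s-1$ off-diagonal entries of largest magnitude, and rescale them to a vector $\bar x$ of norm $10\sqrt s$. Then $\bar x_i=0$ and

$$(E\bar x)_i\ge10\theta\sqrt{s-1}\ge9\Lambda.$$

Put $\sigma=1$ if $d_i^+\le d_i^-$, and $\sigma=-1$ otherwise.

For any $s$-sparse signal, Lemma 1 and (9) give $|h_i|=|g_i^*-(Eh)_i|\le1+4\Lambda$. The signal $\bar x+\sigma(2+4\Lambda)\mathbf 1_i$ therefore has a solution with $\sigma x_i^*\ge1$. Add the same multiple of $\mathbf 1_i$ to the signal and to its solution, so that $x_i^*$ becomes $\sigma$. This preserves the optimality conditions. We obtain an admissible signal with

$$x^0=\bar x+\alpha\mathbf 1_i,\qquad|\alpha|\le2+4\Lambda,\qquad x_i^*=\sigma,\qquad g_i^*=-\sigma .$$

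*The transient.* By (6), entrywise,

$$|x(t)|\le u(t)+v(t)\le\gamma\int_0^t(|g|-1)_+ .$$

As long as $N(x)\le\sqrt s$, the vector $p=x-x^0$ has $N(p)\le25\sqrt s$. By (9), any $s$ entries of $Ep$ then have Euclidean norm below $\sqrt s$. Hence $(|Ep|-1)_+$ is $s$-sparse and has $N$-norm below $2\sqrt s$. Since $g=p+Ep$, we get $N((|g|-1)_+)<27\sqrt s$. It follows that $N(x(t))\le\sqrt s$ up to time $t_0=1/(27\gamma)$.

On $[0,t_0]$ we consequently have

$$-g_i=\alpha-x_i+(E\bar x)_i-(Ex)_i\ge4\Lambda-2-u_i ,$$

so $\dot u_i\ge d_i^+(4\Lambda-3-u_i)$. Using $1-e^{-a}\ge a/(1+a)$, we find

$$\frac{u_i(t_0)}{d_i^+}\ge\frac{4\Lambda-3}{28\gamma}>7T+6 .$$

Since $T\ge1/\gamma>t_0$, inequality (7) gives

$$\frac{u_i}{d_i^+}+\frac{v_i}{d_i^-}\ge3T+6\qquad\text{on }[T,2T]. \tag{16}$$

*The effect on the output.* Let $d=\min\{d_i^+,d_i^-\}$, so $dT\ge1$. On $[T,2T]$, (12) gives $|x_i-\sigma|<0.4$ and $|g_i+\sigma|<0.4$. By (16), $\max\{u_i,v_i\}\ge\frac32+3d$. Hence both $u_i$ and $v_i$ are at least $3d$. If $\sigma=1$, then $d=d_i^+$ and

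$$\dot x_i=-\min\{u_i,d_i^+(1+g_i)\}+\min\{v_i,d_i^-(1-g_i)\}\ge-\tfrac12d+\tfrac32d=d .$$

If $\sigma=-1$, the symmetric calculation gives $\dot x_i\le-d$. Thus $x_i$ moves by at least $dT\ge1$ on $[T,2T]$. This contradicts $|x_i-\sigma|<0.4$. □

To express these bounds through $k$, call $A$ *normalized Gaussian* if its columns are independent and uniform on the unit sphere. If $k\ge Cs\ln(en/s)$, then with probability at least $1-2e^{-s}$ such a matrix satisfies

$$\delta\le C\sqrt{s\ln(en/s)/k}. \tag{17}$$

For Gaussian matrices this follows from [2, Theorem 9.2]. Normalizing the columns changes $\delta$ to at most $2\delta/(1-\delta)$.

**Theorem 3.** *Let $0<\varepsilon\le1/20$.*

*(i) We have*

$$c\big(\theta\sqrt s+\ln(s/\varepsilon)\big)\le T_\varepsilon(A,I)\le C\big(\theta\sqrt s+\ln(s/\varepsilon)\big).$$

*The lower bound also holds for every $D$ with entries at most $1$.*

*(ii) If $n\ge2k$ and the entries of $D$ are at most $\gamma$, where $\gamma\ge1$, then*

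$$T_\varepsilon(A,D)\ge\frac{s}{70\gamma\sqrt k}-1 .$$

*(iii) If $k\ge Cs\ln(en/s)$, then with probability at least $1-2e^{-s}$ a normalized Gaussian matrix satisfies $\delta\le1/36$ and*

$$T_\varepsilon(A,I)\le C\big(s\sqrt{\ln(en/s)/k}+\ln(s/\varepsilon)\big).$$

**Proof.** The upper bound in (i) follows from Theorem 1. For the lower bound, write $T=T_\varepsilon(A,D)$. We have $T\ge1$ by (15), so Theorem 2 gives $\Lambda\le98T$. Apply (15) with

$$R=\min\{12\sqrt s,1/\theta\}\ge\max\{12,\sqrt s/(1+\Lambda)\}.$$

This gives $T\ge\frac12\ln(s/\varepsilon)-1-\Lambda$, and hence $\ln(s/\varepsilon)\le200T$.

For (ii), we use the argument of Welch [13]. The matrix $A^TA$ has trace $n$ and rank at most $k$, so $\|E\|_F^2\ge n^2/k-n$. Some row of $E$ has squared norm at least $(n-k)/k$. Its $s$ largest entries give $\theta^2\ge s(n-k)/(kn)\ge s/(2k)$, and Theorem 2 applies.

Part (iii) follows from (i), (17) and $\theta\le\delta$. □

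**Remark.** Deleting $v$ and $u$ from inside the brackets in (8) gives the soft-thresholding network [8,9]

$$\dot x=-x+\operatorname{soft}_\tau(x-g),\qquad x(0)=0,$$

where $\operatorname{soft}_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$. It settles in time $C\ln(s/\varepsilon)$ on all admissible pairs. Bounds of this type are known [7,10], and here is a proof under our assumptions.

Take $\tau=1$ and $r=-\dot x$. Then $\xi=r-g$ is a subgradient of $\|\cdot\|_1$ at $x-r$. Put $Q=\|r\|_2^2+\|x\|_1-\xi^Tx\ge\|r\|_2^2$. Convexity gives $\dot f\le-Q$ almost everywhere and $\Delta\le r^Te+Q$. By (11), $\Delta\le CQ$, so $\Delta(t)\le74se^{-ct}$.

The term $\theta\sqrt s$ in Theorem 3 is therefore caused by the coupling between $u_i$ and $v_i$.

## 3. Worst-case examples

The signal in Theorem 2 may have unequal amplitudes, and its threshold need not obey (3). Both examples below use $\pm1$ spikes, the rule (3), $D=I$ and $z(0)=0$.

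**Example 1.** Here the solution of (1) has exactly the right support, but for a long time the network displays a false spike taller than any entry of that solution.

**Theorem 4.** *There are absolute constants $C,c$ with the following property. Let $0<\delta_0\le1/40$ and $L\ge1$. Let $s$ be a positive multiple of $3$, let $n\ge4s$, and suppose that*

$$\mathcal I=[\,C\ln s,\ c\,\delta_0^4\sqrt s/L\,]$$

*is nonempty. Then there are a matrix with $n$ unit columns, at most $C\delta_0^{-2}s\ln(en/s)$ rows and $\delta\le\delta_0$, and a signal $x^0=\mathbf 1_S$ with $|S|=s$, such that under (3) and with $D=I$:*

*(i) $x^*$ has support $S$, and its nonzero entries lie in $[0.89,0.9]$;*

*(ii) one index $o\notin S$ satisfies $x_o(t)\ge L$ for all $t\in\mathcal I$.*

**Proof.** Put

$$\rho=\delta_0/5,\qquad M=s/3,\qquad m=\lceil(36L/\rho)^2\rceil,\qquad\kappa=\rho\sqrt{M/m},\qquad t_2=\kappa\rho^2/4 .$$

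For small $c$, the right endpoint of $\mathcal I$ is at most $t_2$. For large $C$, nonemptiness of $\mathcal I$ then implies $\kappa\rho^2\ge54$, and in particular $M>m$. Define

$$\lambda=(1-\rho,\,1,\,1+\rho),\qquad\beta=(\kappa\lambda_1,\ \tfrac12-2\kappa,\ \kappa\lambda_3).$$

Then $\sum\beta_l=\sum\beta_l/\lambda_l=\frac12$, $|\beta_l|\le2\kappa$ and $\|\beta\|_2\le3\kappa$.

Take disjoint index sets $S_1,S_2,S_3$ of size $M$, a set $K$ of size $m$, and an index $o$. Let $E$ be symmetric, with entries

- $(\lambda_l-1)/(M-1)$ between distinct indices of $S_l$;
- $\beta_l/M$ between $S_l$ and $K$;
- $-\rho/\sqrt m$ between $K$ and $o$;

and zeros elsewhere. The three parts have norms at most $\rho$, $3\rho$ and $\rho$. Hence $\|E\|_2\le\delta_0$.

Put $G=I+E$ and $A=G^{1/2}$. To reach $n$ columns, take the direct sum with a matrix supplied by (17). The added neurons stay at zero, so we ignore them.

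Let $S=S_1\cup S_2\cup S_3$. The vector $A^Tb$ equals $\lambda_l$ on $S_l$, $\frac12$ on $K$ and $0$ at $o$. Thus $\tau=0.1(1+\rho)$. Let $x^*$ equal $x_l^*=1-\tau/\lambda_l$ on $S_l$ and vanish elsewhere. Its gradient $g^*$ is $-\tau$ on $S$, $-\tau/2$ on $K$ and $0$ at $o$. So $x^*$ is optimal, which proves (i).

By symmetry, the state is constant on each block. Write $x_l,x_K,x_o$ for the outputs, and put $p_l=\beta_lmx_K/M$. Then

$$g_l=\lambda_l(x_l-1)+p_l,\qquad g_K=x_K+\sum_l\beta_l(x_l-1)-\frac{\rho x_o}{\sqrt m},\qquad g_o=x_o-\rho\sqrt m\,x_K . \tag{18}$$

Considering the two signs of $g_j$ in (6) shows that every index satisfies

$$g_j\dot x_j\le-g_j^2+\tau|g_j| . \tag{19}$$

First, we show that the blocks $S_l$ evolve linearly. Since $F$ is nonincreasing, $\|A(x-x^0)\|_2\le\|Ax^0\|_2$. Hence $mx_K^2\le4M$ and $|p_l|\le4\rho<\tau$. The solution of

$$\dot x_l=-\lambda_l(x_l-1)-p_l(t)-\tau,\qquad x_l(0)=0, \tag{20}$$

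therefore stays in $[0,1]$. On that interval, $g_l\le\tau$ and $g_l+\tau\le x_l$. So $(u_l,v_l)=(x_l,0)$ solves (6) with input $p_l(t)$, and by uniqueness it is the actual state.

Next, we show that $K$ acquires a large common part. Let $\omega=\max_{[0,1]}(u_K+v_K)$. On $[0,1]$ we have $|x_K|\le\omega$, and (18)–(19) give $|x_o|\le\rho\sqrt m\,\omega+\tau$. Solving (20) and substituting in (18) yields

$$\Big|g_K+\sum_l\beta_lx_l^*e^{-\lambda_lt}\Big|\le(1+10\rho^2)\omega+\tau\le2\omega+\tau .$$

The function

$$\varphi(\lambda)=(1-\tau/\lambda)(1-e^{-\lambda})=1-e^{-\lambda}-\tau\int_0^1e^{-\lambda t}dt$$

has $\varphi''\le-1/3$ on $[1-\rho,1+\rho]$. Therefore

$$\int_0^1\sum_l\beta_lx_l^*e^{-\lambda_lt}dt=\kappa\big(\varphi(\lambda_1)-2\varphi(1)+\varphi(\lambda_3)\big)+\tfrac12\varphi(1)\le-\frac{\kappa\rho^2}3+\frac12 .$$

Since $\omega\ge v_K(1)\ge\int_0^1(g_K-\tau)$, we obtain $\omega\ge\kappa\rho^2/9-1$. By (7),

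$$u_K+v_K\ge\kappa\rho^2/18-1\ge2\qquad\text{on }[1,t_2]. \tag{21}$$

Finally, we locate the output while (21) holds. Let $\tilde x=x^*+\frac\tau2G^{-1}\mathbf 1_K$. This vector is constant on blocks, and $m\tilde x_K=\frac\tau2\mathbf 1_K^TG^{-1}\mathbf 1_K$. Thus $\tau/3\le\tilde x_K\le\tau$. Row $o$ of $G$ gives $\tilde x_o=\rho\sqrt m\,\tilde x_K\ge12L\tau$.

Put $q=G(x-\tilde x)=g+\tau\mathbf 1_S$ and $\Phi=(x-\tilde x)^TG(x-\tilde x)$. On $S$ we have $\dot x_j=-q_j$. Off $S$, (19) gives $2q_j\dot x_j\le-q_j^2+\tau^2$. Hence

$$\dot\Phi\le-\tfrac{39}{40}\Phi+(m+1)\tau^2,\qquad\Phi(0)\le Cs. \tag{22}$$

Let $t_1\ge1$ be a sufficiently large absolute multiple of $\ln s$. For $t\ge t_1$ we have $\Phi\le3m\tau^2$, so $|g_K|\le2\tau$ and $|x_K|\le3\tau$.

On $[t_1,t_2]$, (21) now implies $u_K,v_K\ge3\tau$, and therefore $\dot x_K=-2g_K$. On this interval, (22) holds with $m+1$ replaced by $1$. It follows that $\Phi\le3\tau^2$ on $[2t_1,t_2]$. There

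$$x_o\ge\tilde x_o-2\tau\ge(12L-2)\tau\ge L.\qquad\square$$

For fixed $\delta_0$ and $L=1$, rounding the output gives a wrong signal throughout an interval of length of order $\sqrt s$. Rounding the output of the soft-thresholding network gives $x^0$ after time $O(\ln s)$.

For a given $t\in[C\ln s,c\delta_0^4\sqrt s]$, we may instead take $L=c\delta_0^4\sqrt s/t$. This shows that the polynomial bound of Theorem 1 is sharp over the class on that range of times.

**Example 2.** A polynomial delay under (3) also occurs for a typical random matrix, provided that the signs of the spikes may depend on the matrix.

**Theorem 5.** *Let $A$ be normalized Gaussian, where $s\to\infty$, $k\le n$, $s\ln^5n=o(k)$ and $k\ln n=o(s^{3/2})$. With probability tending to one, there is a signal with $s$ nonzero entries, all $\pm1$, such that under (3) and with $D=I$,*

$$f(x(t))-f^*>\frac{\tau^2}{20}\quad\text{for some }\ t\ge\frac{c\,s^{3/2}}{k\ln n}.$$

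**Proof.** Each assertion about $A$ below holds with probability tending to one. By (17), $\theta\le\delta\le\bar\delta:=C\sqrt{s\ln n/k}$. Fix a set $S$ of size $s$ and an index $i\notin S$. Define

$$H=E_{SS},\qquad p=A_S^Ta_i,\qquad q=Hp,\qquad q'=q-\alpha p,\qquad\alpha=p^Tq/\|p\|_2^2 .$$

Then $|\alpha|\le\bar\delta$. Vectors on $S$ are extended by zero.

*Choice of the signs.* The variables $(a_j^Ta_l)^2$, $j<l$, are pairwise independent, with mean $1/k$ and variance at most $2/k^2$. So $\|H\|_F^2\sim s^2/k\to\infty$.

Condition on all columns except $a_i$, and write $a_i=\xi/\|\xi\|_2$ with $\xi$ standard Gaussian. For $j=0,1,2$, the form $\xi^TA_SH^jA_S^T\xi$ has mean $\operatorname{tr}(H^j(I+H))$ and variance $2\|H^j(I+H)\|_F^2$. Since $\operatorname{tr}H=0$ and $\|H\|_2\to0$, Chebyshev's inequality gives

$$\|p\|_2^2\sim s/k,\qquad p^Tq\sim s^2/k^2,\qquad\|q\|_2^2\sim s^2/k^2 .$$

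Hence $\|q'\|_2^2\sim s^2/k^2$.

For $l\ne i$, the numbers $E_{li}$, $(Ep)_l$ and $(Eq)_l$ are inner products of $a_i$ with vectors independent of $a_i$. These vectors have norms at most $1$, $2\bar\delta$ and $2\bar\delta^2$. Use the spherical tail bound $\Pr(|a_i^Ty|>t\|y\|_2)\le2e^{-kt^2/2}$ and a union bound. With $\mu=C\sqrt{\ln n/k}$, the three numbers are at most $\mu$, $\mu\bar\delta$ and $\mu\bar\delta^2$ in magnitude. Also $(Eq')_i=p^Tq'=0$. Therefore

$$\|q'\|_\infty\le2\mu\bar\delta,\qquad\|Eq'\|_\infty\le2\mu\bar\delta^2 .$$

Fix such a matrix. Draw independent signs $x_j^0$, $j\in S$, with means $q_j'/(2\mu\bar\delta)$. By Hoeffding's inequality, some outcome satisfies

$$\|Ex^0\|_\infty\le C\bar\delta\sqrt{\ln n}=o(1),\qquad \kappa:=q^Tx^0\ge\frac{\|q'\|_2^2}{2\mu\bar\delta}-C\ge\frac{c\,s^{3/2}}{k\ln n}.$$

Then $\tau=0.1+o(1)$. Our assumptions give $\kappa\to\infty$ and $\bar\delta^3\sqrt s=o(\kappa)$.

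*The transient.* Let $x^1=(Ex^0)_S$. Then $N(x^1)\le2\delta\sqrt s$ and $(Ex^1)_i=\kappa$. Put

$$\psi_0(t)=(1-\tau)(1-e^{-t}),\qquad\psi_1(t)=\tau(1-e^{-t})+(1-\tau)te^{-t}.$$

Replace the input $y$ in (8) by $\hat y=x^0+(1-\psi_0)Ex^0$, and call the resulting state $(\hat u,\hat v)$. Since $\|Ex^0\|_\infty=o(1)$, only the neurons on $S$ with the sign of $x^0$ move. The output is $\hat x=\psi_0x^0+\psi_1x^1$.

Let $\chi=x-\hat x$ and $\pi=y-\hat y=-E(\psi_1x^1+\chi)$. For $j\in S$, equation (8) shows that $|u_j-\hat u_j|+|v_j-\hat v_j|$ grows at rate at most $2|\pi_j|$. For $j\notin S$, it gives

$$\dot u_j+\dot v_j\le(|y_j|-\tau)_+\le(|\pi_j|-\tau/2)_+ .$$

While $N(\chi)\le\sqrt s$, fewer than $s$ entries of $\pi$ exceed $\tau/2$ in magnitude, by (9). Thus

$$N(\chi(t))\le6\delta\int_0^t\big(2\delta\sqrt s+N(\chi)\big).$$

By continuity and Gronwall's inequality, $N(\chi)\le C\delta^2\sqrt s$ on $[0,2]$. Hence $y_i=-\psi_1\kappa+o(\kappa)$ uniformly there. Since $\dot v_i\ge-v_i-y_i-\tau$,

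$$v_i(2)\ge2(1-\tau)e^{-2}\kappa-o(\kappa)\ge0.24\kappa . \tag{23}$$

*The optimal solution.* We have $x^*=\operatorname{soft}_\tau(y^*)$, where $y^*=x^0+E(x^0-x^*)$. Also $\hat x(\infty)=\operatorname{soft}_\tau(\hat y(\infty))$. Put $\chi^*=x^*-\hat x(\infty)$ and $\pi^*=-E(\tau x^1+\chi^*)$. Then $|\chi^*|\le|\pi^*|$ on $S$, and $|\chi^*|\le(|\pi^*|-\tau/2)_+$ off $S$.

Lemma 1 gives $N(\chi^*)\le C\sqrt s$. The preceding argument therefore yields

$$N(\chi^*)\le4\delta\big(2\delta\sqrt s+N(\chi^*)\big).$$

So $N(\chi^*)\le C\delta^2\sqrt s$. It follows that $x_i^*=-(0.1+o(1))\kappa$ and $g_i^*=\tau$.

Suppose that the objective error is at most $\tau^2/20$ throughout $[\kappa/2,\kappa/2+1]$. After rescaling, (12) gives $|x_i-x_i^*|<0.4\tau$ and $|g_i-\tau|<0.4\tau$ on this interval. By (7) and (23), $u_i+v_i\ge0.13\kappa$ there, so $u_i,v_i\ge0.01\kappa$.

Consequently $\dot x_i=-2g_i\le-\tau$. Then $x_i$ moves by at least $\tau$, which contradicts $|x_i-x_i^*|<0.4\tau$. □

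For instance, $n=s^2$ and $k=\lceil s\ln^6s\rceil$ give a delay of at least $c\sqrt s/\ln^7s$.

## 4. Conclusions

For unit columns, $\delta_{2s}\le1/36$, admissible noiseless data and $\varepsilon\le1/20$, the network of Liu and Hu with $D=I$ settles from rest in worst-case time $\Theta(\theta\sqrt s+\ln(s/\varepsilon))$. When $n\ge2k$, no matrix in this class and no bounded constant diagonal scaling removes the delay of order $s/\sqrt k$. Normalized Gaussian matrices attain that delay up to a factor $\sqrt{\ln(en/s)}$. Deleting the connections between $u_i$ and $v_i$ removes it.

These bounds concern worst-case signals and accuracy on the scale of the threshold $\tau$. They do not contradict the simulation in [3], which uses a random signal. By Theorem 1, any fixed accuracy on the coarser scale $\tau\sqrt s$ is reached in constant time. We have not determined whether Theorem 5 is sharp, or whether it extends to the row-orthonormalized matrices used in [3].
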